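# Second-Order Sensitivity Relations and Local Error Estimates for Bellman Equations with Semiconcave Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We study approximations of the value function of a finite horizon control problem. The control set is compact, the coefficients have bounded first and second derivatives in the state, and the terminal cost is Lipschitz and semiconcave. The Hamiltonian may be nonsmooth and the diffusion degenerate. We bound the error near a point by second differences of the exact value function at that same point and time. For deterministic problems with bounded dynamics, it follows that explicit monotone schemes that are consistent to first order converge with order one, instead of one half, in $L^1_{loc}$ and almost everywhere. For controlled diffusions, the vanishing viscosity error is $O(\varepsilon\exp(C\sqrt{\log(1/\varepsilon)}))$ in the same two senses, and a factor of this form is necessary. For smooth, bounded, time independent data we obtain every order below one in $L^1_{loc}$, both for piecewise constant policies and for continuous-time monotone finite difference schemes with smooth weights.

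**Key words:** Optimal control; Sensitivity relations; Semiconcavity; Monotone schemes; Vanishing viscosity; Degenerate Bellman equation.

**AMS subject classification:** 49L25, 65M15, 93E20.

## 1 Introduction

Consider the problem of minimizing

$$J(t,x,u)=\mathbb E\Big[\int_t^1\ell(s,X_s,u_s)\,ds+\varphi(X_1)\Big]$$

over trajectories of the control system

$$dX_s=f(s,X_s,u_s)\,ds+\sigma(s,X_s,u_s)\,dB_s,\qquad X_t=x,\qquad u_s\in U. \tag{1.1}$$

The matrix $\sigma$ may be degenerate, and $\sigma=0$ gives the deterministic problems of Bolza and Mayer. The value function $V=\inf_uJ$ is usually approximated by adding a viscosity $\varepsilon$, by a monotone scheme of mesh size $h$, or by holding the control constant on intervals of length $h$.

The classical estimates are in the uniform norm. They give order $1/2$ for monotone schemes when $\sigma=0$ [5, 22], and order $1/2$ for vanishing viscosity [5, 12]. When $\sigma\neq0$, they give order $1/2$ for Krylov's finite differences [17] and $1/5$ for more general ones [1]. For piecewise constant policies, order $1/6$ was obtained in [15] and $1/4$ in [13]. These approximations are formally of order at least one, but a kink of $V$ can produce an error of order $1/2$. It is natural to ask whether this loss stays near the kinks.

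Much is known for regular Hamiltonians. Fleming [7] obtained expansions in $\varepsilon$ in regions where $V$ is smooth, and Lin and Tadmor [19] proved first-order $L^1$ estimates. Recent $L^1$ estimates by the adjoint method are in [24] for vanishing viscosity, and in [2] for convex monotone and semi-Lagrangian schemes. See also [3, 4] for uniformly convex Hamiltonians, [21] for almost everywhere rates in a quadratic case, and [20] for equations with a degenerate scalar diffusion.

With constrained controls there is an additional obstacle: optimal trajectories merge, and the equation is not stable in $L^1$. For $\dot x\in[-1,1]$, lowering $\varphi$ on a tiny interval around its minimum lowers $V(0,\cdot)$ on an interval of length two. An error made on a small set could therefore spread to an open set.

Our starting point is the work of Frankowska and Hoehener [9, Theorems 4.1 and 4.2]. By freezing the control, they showed that superjets of $V$ propagate backward along optimal trajectories and subjets propagate forward, without any smoothness of the maximized Hamiltonian. As they point out, this does not give local $C^2$ regularity. We show that such regularity is not needed for accuracy. Define

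$$\mathcal E_\varepsilon(t,x)=\varepsilon+\sup_{y}\frac{|V(t,x+y)+V(t,x-y)-2V(t,x)|}{(1+|y|^2/\varepsilon)^2}. \tag{1.2}$$

For semiconcave $V$, this quantity is $O(\varepsilon)$ in $L^1_{loc}$ and at every point having a subjet. Under assumption (A1) of Section 2, we prove the following.

1. If $\sigma=0$ and $f$ is bounded, every explicit monotone scheme with consistency error $\varepsilon$ has error at most $C\mathcal E_\varepsilon$. The scheme need not be convex or smooth (Theorem 3.1).
2. For general $\sigma$, the vanishing viscosity error is at most $Ce^{C\sqrt{\log(1/\varepsilon)}}\mathcal E_\varepsilon$. A factor of this form is necessary, even on an open set where $V(0,\cdot)$ is constant (Theorems 3.3 and 3.5).
3. For smooth, bounded, time independent data and any $\theta>0$, the error of continuous-time finite differences with smooth weights is at most $Ch^{-\theta}\mathcal E_h$ in local mean. The same bound holds pointwise for piecewise constant policies (Theorems 3.6 and 3.7).

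To our knowledge, these orders are new for general state dependent, nonsmooth, degenerate Bellman operators. They do not contain the uniform estimates quoted above, which need less regular data. The easy one-sided bounds in items 1 and 2 are the familiar consequence of semiconcavity.

Besides the freezing argument of [9], we borrow two ideas. One is the Gaussian density martingale used in the enlargement of filtrations [11] and in stochastic localization [6]. The other is Krylov's mollification of subsolutions [16], which we apply with a kernel deformed by the variational equation.

Section 2 fixes the notations and assumptions. The error estimates are stated in Section 3 and a sensitivity relation in Section 4. Section 5 concerns variational equations, and Sections 6 and 7 contain the proofs.

## 2 Problem statement and notations

### 2.1 Preliminaries

We write $|\cdot|$ for Euclidean norms of vectors and tensors, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. The letter $Q$ denotes any unit cube of $\mathbb R^n$, and $e_1,\dots,e_n$ is the canonical basis. Set

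$$\Delta_yv(x)=v(x+y)+v(x-y)-2v(x),\qquad \gamma(z)=(1+|z|^2)^2 .$$

A function $v$ is *$c$-semiconcave* if $v-\frac c2|\cdot|^2$ is concave. A *tangent* to $v$ at $x$ is an affine function $A$ with $A(x)=v(x)$ and $v\le A+\frac c2|\cdot-x|^2$. We say that $v$ *has a subjet* at $x$ if $v(x+y)\ge v(x)+p\cdot y-k|y|^2$ for some $p,k$ and all small $y$.

**Lemma 2.1.** *Let $v$ be $c$-Lipschitz and $c$-semiconcave on $\mathbb R^n$. For $0<\varepsilon\le1$ define $\mathcal E_\varepsilon(x)$ by (1.2), with $v$ in place of $V(t,\cdot)$. Then, with $C=C(c,n)$:*

*(a) $\|\mathcal E_\varepsilon\|_{L^p(Q)}\le C\varepsilon^{\frac12+\frac1{2p}}$ for $1\le p\le\infty$.*

*(b) $\sup_\varepsilon\mathcal E_\varepsilon(x)/\varepsilon<\infty$ whenever $v$ has a subjet at $x$, and hence for almost every $x$.*

*(c) $|v(y)-A(y)|\le C\mathcal E_\varepsilon(x)\,\gamma((y-x)/\sqrt\varepsilon)$ for all $y$ and every tangent $A$ at $x$.*

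*Proof.* The function $q(y)=c|y|^2-\Delta_yv(x)$ is convex, even and nonnegative. Vectors with $|y|\geq1$ contribute at most $2c\varepsilon^2$ to the supremum in (1.2). A dyadic decomposition of the others gives

$$\mathcal E_\varepsilon(x)\le C\varepsilon+16\sum_{j\ge0,\ 2^j\sqrt\varepsilon\le2}16^{-j}\max_{|y|\le2^j\sqrt\varepsilon}q(y). \tag{2.1}$$

If $Y$ is invertible and $R\ge\sqrt n\|Y^{-1}\|$, the ball of radius $r$ lies in the convex hull of the points $\pm RrYe_i$. Therefore

$$\max_{|y|\le r}q(y)\le\sum_{i=1}^nq(RrYe_i). \tag{2.2}$$

For a smooth compactly supported $\chi\ge1_Q$,

$$\Big|\int\chi\,\Delta_yv\,dx\Big|=\Big|\int(\chi(x+y)-\chi(x))(v(x+y)-v(x))\,dx\Big|\le C|y|^2 .$$

Hence $\int_Qq(y)\,dx\le C|y|^2$, and (2.1), (2.2) with $Y=I$ prove (a) for $p=1$. The case $p=\infty$ follows from $|\Delta_yv|\le2c|y|$, and the other cases by interpolation.

At a point with a subjet, $|\Delta_yv(x)|\le C_x|y|^2$ for small $y$, and then for all $y$ by Lipschitz continuity. With Alexandrov's theorem this proves (b). Finally, the two numbers $(v-A)(x\pm y)$ are at most $c|y|^2/2$ and their sum is $\Delta_yv(x)$. This proves (c). $\square$

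Let $\rho$ be the probability density proportional to $\exp(-1/(1-|z|^2))$ on the unit ball. For integers $i,k\ge0$ and $R\ge6$,

$$|D^i\rho(z)|\le C_{i,k}\big(R^{2i}\rho(z')+R^{-k}\big)\qquad\text{if }|z-z'|\le R^{-2}. \tag{2.3}$$

Indeed, $|D^i\rho|\le C(1-|z|^2)^{-2i}\rho$. If $1-|z|^2<1/R$, this is $O(R^{-k})$. Otherwise $|\nabla\log\rho|\le8R^2$ on the segment $[z,z']$.

### 2.2 Problem statement and assumptions

A *control* consists of a filtered probability space, a $d$-dimensional Brownian motion $B$ for its filtration, and a progressively measurable $U$-valued process $u$. The value function $V$ is the infimum of $J$ over all controls. For $\sigma=0$ it is the deterministic value function.

**Assumptions.** We always assume (A1). The others are imposed only where stated.

**(A1)** $U\subset\mathbb R^m$ is compact and nonempty. The maps $f,\sigma,\ell$ are Borel, continuous in $u$ and of class $C^2$ in $x\in\mathbb R^n$. Their values at $x=0$ and their first and second $x$-derivatives are bounded by $L$. The cost $\varphi$ is $L$-Lipschitz and $L$-semiconcave.

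**(A2)** $\sigma=0$ and $|f|\le L$.

**(A3)** The maps $f,\sigma,\ell,\varphi$ are time independent and smooth in $x$. They and all their $x$-derivatives are bounded, uniformly in $u$.

Constants $C$ depend only on $L,n,d$, unless (A3) is assumed. In that case they may also depend on the bounds for the data and the scheme, and on the exponent $\theta$. We write $K(\varepsilon)$ for any function of the form $C\exp(C\sqrt{\log(1/\varepsilon)})$.

We use three standard facts; see [14, Ch. 3], [8, Ch. IV] and [23, Ch. 4].

**(F1)** The functions $J(t,\cdot,u)$ are $c$-Lipschitz and $c$-semiconcave with $c=c(L,n,d)$. So is their infimum over any nonempty family of controls.

**(F2)** Along any trajectory, $s\mapsto\mathbb E[\int_t^s\ell\,dr+V(s,X_s)]$ is nondecreasing.

**(F3)** The infimum defining $V$ may be restricted to adapted step controls taking finitely many values.

By (F1), Lemma 2.1 applies to $V(t,\cdot)$.

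## 3 Local error estimates

### 3.1 Deterministic systems

Assume (A2) and set $H(t,x,p)=\min_{u\in U}\{p\cdot f(t,x,u)+\ell(t,x,u)\}$. Let $0<\varepsilon\le1$, let $\mathcal G\subset\mathbb R^n$ be any set of nodes, and let $0=t_0<\dots<t_N=1$ satisfy $\tau_k:=t_{k+1}-t_k\le\varepsilon$. Consider the scheme

$$v_N=\varphi,\qquad v_k=S_kv_{k+1},$$

where $S_k$ acts on real functions on $\mathcal G$. For every $x\in\mathcal G$ we require:

**(S1)** If $r\in\mathbb R$ and $v\le w+r$ at all nodes within distance $\sqrt\varepsilon$ of $x$, then $S_kv(x)\le S_kw(x)+r$.

**(S2)** If $\phi(y)=p\cdot(y-x)+q|y-x|^2$, with $p\in\mathbb R^n$ and $q\in\mathbb R$, then

$$\Big|S_k\phi(x)-\int_{t_k}^{t_{k+1}}H(s,x,p)\,ds\Big|\le\varepsilon\tau_k(1+|p|+|q|).$$

**Theorem 3.1.** *Assume (A1), (A2), (S1) and (S2). For all $k$, all $x\in\mathbb R^n$ and all nodes $y$ with $|y-x|\le\sqrt\varepsilon$,*

$$-C\mathcal E_\varepsilon(t_k,x)\le v_k(y)-V(t_k,y)\le C\varepsilon .$$

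Suppose that the nodal error is extended to be constant on cells of diameter at most $\sqrt\varepsilon$. By Lemma 2.1, its $L^p(Q)$ norm is at most $C\varepsilon^{1/2+1/(2p)}$. Moreover, along any family of such schemes, the error at time $0$ is $O(\varepsilon)$ at every point where $V(0,\cdot)$ has a subjet.

**Example 3.2.** Let $f,\ell$ be uniformly Lipschitz in $t$. On $h\mathbb Z^n$, consider

$$S_kv=v+\tau g(t_k,x,D^+v,D^-v),\qquad g(t,x,p,p)=H(t,x,p),\qquad \tau\le Ch,$$

where $g$ is uniformly Lipschitz in the one-sided differences $D^\pm v$. If $S_k$ is monotone, then (S1) and (S2) hold with $\varepsilon=Ch$ for small $h$. This covers the Lax–Friedrichs, upwind and Godunov schemes. The semi-Lagrangian scheme with linear interpolation on simplices of diameter at most $h$ is covered with $\varepsilon=C(\tau+h^2/\tau)$.

### 3.2 Small noise

Let $\eta(t,x,u)$ be a Borel $n\times n$ matrix with $\|\eta\|\le1$, locally Lipschitz in $x$ uniformly in $(t,u)$. Denote by $V^\varepsilon$ the value function of the system

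$$dX=f\,ds+\sigma\,dB+\sqrt\varepsilon\,\eta\,d\widetilde B, \tag{3.1}$$

where $(B,\widetilde B)$ is a Brownian motion in $\mathbb R^{d+n}$. Vanishing viscosity is the case $\eta=I$.

**Theorem 3.3.** *Assume (A1), and let $\xi$ be a standard Gaussian vector in $\mathbb R^n$. For $0<\varepsilon\le1$ there is $\alpha\in[\varepsilon,\varepsilon K(\varepsilon)]$ such that, for all $\eta,t,x$,*

$$\mathbb EV(t,x+\sqrt\alpha\,\xi)-C\alpha\le V^\varepsilon(t,x)\le V(t,x)+C\varepsilon. \tag{3.2}$$

*Consequently $|V^\varepsilon-V|\le K(\varepsilon)\mathcal E_\varepsilon$. For every $t$, the error is therefore $O(\varepsilon K(\varepsilon))$ in $L^1(Q)$ and at almost every $x$. If $\sigma$ does not depend on $x$, then $K(\varepsilon)$ may be replaced by $C$.*

**Corollary 3.4.** *Let $V,\widetilde V$ correspond to data satisfying (A1) that differ only in their diffusion coefficients $\sigma,\widetilde\sigma$. If $\|\sigma\sigma^T-\widetilde\sigma\widetilde\sigma^T\|\le\varepsilon/3$ everywhere, with $0<\varepsilon\le1$, then*

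$$\|V(t,\cdot)-\widetilde V(t,\cdot)\|_{L^1(Q)}\le\varepsilon K(\varepsilon).$$

In both statements, the factor $K(\varepsilon)$ is optimal up to the value of its constant.

**Theorem 3.5.** *There are $C^\infty$ data satisfying (A1), with $n=2$ and $d=1$, such that for $\eta=I$, all small $\varepsilon$ and all $x\in[-1,1]\times[-1,-\frac12]$,*

$$V(0,x)=0,\qquad V^\varepsilon(0,x)\le-\varepsilon\exp\Big(\tfrac13\sqrt{\log(1/\varepsilon)}\Big).$$

### 3.3 Controlled diffusions with smooth data

Assume (A3), and let $L_u$ be the generator of (1.1) for the constant control $u$. Let $\mathcal S\subset\mathbb Z^n$ be finite. Suppose that there are weights $a_e(x,u),b_e(x,u)\ge0$, continuous in $u$ and with the regularity in (A3), such that

$$\sum_{e\in\mathcal S}a_e\,ee^T=\tfrac12\sigma\sigma^T,\qquad\sum_{e\in\mathcal S}b_e\,e=f. \tag{3.3}$$

For $0<h\le1$ define

$$L_u^hv(x)=\sum_{e\in\mathcal S}\Big(a_e\frac{\Delta_{he}v(x)}{h^2}+b_e\frac{v(x+he)-v(x)}h\Big).$$

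Let $V_h$ be the bounded solution on $[0,1]\times h\mathbb Z^n$ of

$$\partial_tV_h+\min_{u\in U}\{L_u^hV_h+\ell\}=0,\qquad V_h(1,\cdot)=\varphi. \tag{3.4}$$

This is a Lipschitz differential equation in $\ell^\infty(h\mathbb Z^n)$, and $|V_h|\le C$ by monotonicity.

**Theorem 3.6.** *Assume (A1), (A3) and (3.3), and let $\theta>0$. For every $x\in\mathbb R^n$,*

$$h^{n/2}\sum_{y\in h\mathbb Z^n,\ |y-x|\le\sqrt h}|V_h(0,y)-V(0,y)|\le Ch^{-\theta}\mathcal E_h(0,x). \tag{3.5}$$

*In particular,*

$$h^n\sum_{y\in h\mathbb Z^n\cap Q}|V_h(0,y)-V(0,y)|\le Ch^{1-\theta}.$$

For $h=1/N$, let $\widehat V_h(x)$ be the infimum of $J(0,x,u)$ over controls that are constant on each interval $[kh,(k+1)h)$.

**Theorem 3.7.** *Assume (A1) and (A3), and let $\theta>0$. For every $x\in\mathbb R^n$,*

$$0\le\widehat V_h(x)-V(0,x)\le Ch^{-\theta}\mathcal E_h(0,x).$$

*In particular, the error is $O(h^{1-\theta})$ in $L^1(Q)$ and almost everywhere.*

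**Remark 3.8.** a) Take $n=1$, $f=\sigma=\varphi=0$, $\ell=u\sin x$ and $U=[-1,1]$. For $\eta=1$,

$$V(0,x)=-|\sin x|,\qquad V^\varepsilon(0,x)=-\int_0^1\mathbb E|\sin(x+\sqrt\varepsilon\widetilde B_s)|\,ds .$$

The error has size $\sqrt\varepsilon$ on an interval of length comparable to $\sqrt\varepsilon$. The Lax–Friedrichs scheme, and (3.4) with $a_e=0$ and $b_{\pm1}=1$, behave in the same way with a random walk in place of $\widetilde B$. So the $L^p$ exponents above are optimal, and the order in Theorem 3.6 cannot exceed one.

b) The order in Theorem 3.7 cannot exceed one either. For $dX=dB$, $\ell=(u-\sin x)^2$, $\varphi=0$ and $U=[-1,1]$, we have $V=0$. On the other hand, $\widehat V_h$ dominates the integrated conditional variance of $\sin X_s$ given the last sampling time, which has order $h$.

c) Smooth drift weights always exist, for instance $b_{\pm e_i}=(\sup|f|\pm f_i)/2$. Theorem 3.6 does not cover nonsmooth upwind weights or discretization in time.

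## 4 Second-order sensitivity relations

Let $\sigma^j$ be the columns of $\sigma$. With a trajectory $X$ we associate the matrix solution of

$$dY_s=f_x(s,X_s,u_s)Y_s\,ds+\sum_j\sigma^j_x(s,X_s,u_s)Y_s\,dB^j_s,\qquad Y_t=I. \tag{4.1}$$

The next result is a quantitative, stochastic counterpart of the forward propagation in [9, Theorem 4.2]. It is needed for Theorem 3.6.

**Theorem 4.1.** *Assume (A1). Let $0<\varepsilon\le1$ and $J(t,x,u)\le V(t,x)+\varepsilon$. For all $s\in[t,1]$ and $y\in\mathbb R^n$,*

$$\mathbb E\,\Delta_{Y_sy}V(s,X_s)\ge\Delta_yV(t,x)-C|y|^2-2\varepsilon, \tag{4.2}$$

$$\mathbb E\,\mathcal E_\varepsilon(s,X_s)\le K(\varepsilon)\,\mathcal E_\varepsilon(t,x). \tag{4.3}$$

## 5 Variational equations

### 5.1 Perturbations of a trajectory

**Lemma 5.1.** *Let $0\le\varepsilon\le1$. Let $X,X'$ solve (3.1) with the same control, with initial states $x,x+y$ at time $t$, and with progressively measurable matrices $\eta,\eta'$ of norm at most one. Let $Y$ solve (4.1) along $X$. Then*

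$$\Big\|X_s'-X_s-Y_s\Big(y+\sqrt\varepsilon\int_t^sY^{-1}(\eta'-\eta)\,d\widetilde B\Big)\Big\|_2\le C(|y|^2+\varepsilon), \tag{5.1}$$

$$\mathbb P\Big(\sup_s\,(|Y_s|^2+|Y_s^{-1}|^2)\ge e^r\Big)\le Ce^{-r^2/C}\qquad(r\ge0). \tag{5.2}$$

*If $\sigma$ does not depend on $x$, then $|Y|+|Y^{-1}|\le C$.*

*Proof.* The Burkholder and Gronwall inequalities give $\|X_s'-X_s\|_4\le C(|y|+\sqrt\varepsilon)$. Since $\langle B,\widetilde B\rangle=0$, the process $Y_s(y+\cdots)$ solves the linearized equation with forcing $\sqrt\varepsilon(\eta'-\eta)\,d\widetilde B$. The remainder in (5.1) thus solves the linearized equation with zero initial value and with drift and diffusion forcings bounded by $C|X'-X|^2$. Gronwall's inequality gives (5.1).

The inverse matrix satisfies

$$dY^{-1}=Y^{-1}\Big(\sum_j(\sigma_x^j)^2-f_x\Big)ds-\sum_jY^{-1}\sigma^j_x\,dB^j .$$

By Itô's formula, $\log(|Y|^2+|Y^{-1}|^2)$ has bounded drift and bounded diffusion coefficient, and the latter vanishes if $\sigma_x=0$. The exponential martingale inequality completes the proof. $\square$

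### 5.2 Transport of a density

Assume (A3) and fix a step control with finitely many values. The solution map $\Phi_s$ of (1.1), started at time $0$, is a composition of flows of equations with smooth coefficients. It is therefore a smooth diffeomorphism [18, Ch. 4].

For $x\in\mathbb R^n$ and $0<\delta\le1$, set $X_s=\Phi_s(x)$. Let $m_s$ be the random density obtained by transporting $m_0=\delta^{-n}\rho((\cdot-x)/\delta)$ by $\Phi_s$.

**Lemma 5.2.** *For each integer $k\ge2$ there is a process $\Lambda_s\ge1$, with each moment bounded independently of $s,u,x,\delta$, for which the following holds. The density $m_s$ vanishes where $|y-X_s|>\Lambda_s\delta$. For $i\le k$ and $R\ge6$,*

$$|D^im_s|\le\Lambda_s\delta^{-n-i},\qquad|D^im_s|\le\Lambda_s\delta^{-i}\big(R^{2i}m_s+\delta^{-n}R^{-k}\big). \tag{5.3}$$

*Moreover, for every $y$,*

$$\mathbb Em_s(y)=m_0(y)+\int_0^s\mathbb E\,L_{u_r}^*m_r(y)\,dr. \tag{5.4}$$

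*Proof.* The successive variational equations bound all moments of $D^i\Phi_s(y)$, $i\geq1$, and of $(D\Phi_s(y))^{-1}$, uniformly in $y$ and $u$. By Sobolev's embedding, the same holds for their suprema over $|y-x|\le1$. Differentiate the identity

$$m_s(\Phi_s(y))=m_0(y)/\det D\Phi_s(y)$$

and apply (2.3) with $z'=z$. This gives the support property and (5.3), with $\Lambda_s$ a polynomial in finitely many of these suprema. Itô's formula gives (5.4) in the sense of distributions. Both sides are continuous in $y$, by (5.3) and dominated convergence. $\square$

## 6 Proofs of the general estimates

### 6.1 Proof of Theorem 4.1

Let $X^\pm$ start from $x\pm y$ with the control $u$. By (F2),

$$V(t,x\pm y)\le\mathbb E\Big[\int_t^s\ell(r,X_r^\pm,u_r)\,dr+V(s,X^\pm_s)\Big],$$

while the same expression along $X$ is at most $V(t,x)+\varepsilon$. By (5.1) without added noise, replacing $X^\pm$ by $X\pm Yy$ costs $C|y|^2$. The second differences of $\ell$ also contribute at most $C|y|^2$. Combining the three inequalities gives (4.2).

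Set $q_s(z)=c|z|^2-\Delta_zV(s,X_s)$. By (4.2),

$$\mathbb Eq_s(Y_sy)\le C\mathcal E_\varepsilon(t,x)\gamma(y/\sqrt\varepsilon).$$

By (5.2), there is $1\le R\le K(\varepsilon)$ with $\mathbb P(\sqrt n\|Y_s^{-1}\|>R)\le C\varepsilon$. On this exceptional event use $\mathcal E_\varepsilon\le C$, and outside it use (2.1) and (2.2). Each term of the dyadic sum then has expectation at most $CR^4\mathcal E_\varepsilon(t,x)$. There are at most $C(1+\log(1/\varepsilon))$ terms, and (4.3) follows. $\square$

### 6.2 Proof of Theorem 3.1

**Step 1: upper bound.** Fix a node $x$ and write $\tau=\tau_k$. Choose a trajectory from $(t_k,x)$ to a point $(t_{k+1},x')$ with

$$\int_{t_k}^{t_{k+1}}\ell\,ds+V(t_{k+1},x')\le V(t_k,x)+\varepsilon\tau .$$

Let $p$ be the slope of a tangent to $V(t_{k+1},\cdot)$ at $x'$. Since $|x'-x|\le L\tau$,

$$V(t_{k+1},y)\le V(t_{k+1},x')+p\cdot(y-x')+c|y-x|^2+C\tau^2,$$

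$$\int_{t_k}^{t_{k+1}}H(s,x,p)\,ds\le p\cdot(x'-x)+\int_{t_k}^{t_{k+1}}\ell\,ds+C\tau^2 .$$

By (S1) and (S2), $S_k[V(t_{k+1},\cdot)](x)\le V(t_k,x)+C\varepsilon\tau$. Backward induction gives $v_k\le V(t_k,\cdot)+C\varepsilon$.

**Step 2: a family of barriers.** Fix a mesh time $t$, a point $x\in\mathbb R^n$ and a tangent $A$ to $V(t,\cdot)$ at $x$. For $\lambda>0$ to be chosen, set

$$\psi_s(z)=A(z)-C_0\mathcal E_\varepsilon(t,x)\,e^{\lambda(1-s)}\gamma((z-x)/\sqrt\varepsilon).$$

By Lemma 2.1(c), we may fix $C_0\ge1$ so that $\psi_1\le V(t,\cdot)$.

Given a deterministic control $u$, consider its trajectory passing through $y$ at time $s\ge t$. Let $P_s^u(y)$ be its position at time $t$, and $I_s^u(y)$ its running cost on $[t,s]$. The first two derivatives of these maps are bounded by $C$. Define

$$w_s^u=\psi_s\circ P_s^u-I_s^u .$$

We claim that $v_k\ge w_{t_k}^u$ on $\mathcal G$ for all $u$ and all $t_k\ge t$. For $k=N$ this holds because $V(t,P_1^u(y))\le I_1^u(y)+\varphi(y)$.

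**Step 3: induction.** Assume the claim for $k+1$. Fix a node $y$ and a control $u$ on $[t,t_k]$, and put

$$\phi=\psi_{t_{k+1}}\circ P^u_{t_k}-I^u_{t_k},\qquad p=\nabla\phi(y),$$

$$M=\varepsilon^{-1}C_0\mathcal E_\varepsilon(t,x)\,e^{\lambda(1-t_{k+1})}\gamma\big((P^u_{t_k}(y)-x)/\sqrt\varepsilon\big)\ge1 .$$

Extend $u$ to $[t_k,t_{k+1}]$ by a measurable minimizer in the definition of $H(s,y,p)$, and set $w=w^u_{t_{k+1}}$.

Since $|\nabla\gamma|+|D^2\gamma|\le C\gamma$, the first two derivatives of $\phi$ and $w$ are bounded by $CM$ within distance $(1+L)\sqrt\varepsilon$ of $y$. The constant does not depend on $\lambda$. The function $w$ is obtained from $\phi$ by composing with one backward step of the flow and subtracting the cost of that step. Taylor's formula therefore gives

$$w(y)=\phi(y)-\int_{t_k}^{t_{k+1}}H(s,y,p)\,ds+O(M\tau^2),\qquad\nabla w(y)=p+O(M\tau).$$

Bound $w$ from below by $w(y)+\nabla w(y)\cdot(\cdot-y)-CM|\cdot-y|^2$. As $H$ is $L$-Lipschitz in $p$, conditions (S1) and (S2) yield

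$$v_k(y)\ge S_kw(y)\ge\phi(y)-C_1\varepsilon\tau M .$$

On the other hand, $\phi(y)-w^u_{t_k}(y)=(e^{\lambda\tau}-1)\varepsilon M$. The choice $\lambda=C_1$ proves the claim.

At $t_k=t$ the claim reads $v_k\ge\psi_t$. Lemma 2.1(c) now gives the lower bound. $\square$

### 6.3 Proofs of Theorem 3.3 and Corollary 3.4

We may assume $\ell=0$. Indeed, adding the running cost as a state $z$ replaces $V$ and $V^\varepsilon$ by $V+z$ and $V^\varepsilon+z$.

**Step 1: upper bound.** Take a control for (1.1), with trajectory $X$ and terminal $\sigma$-field $\mathcal F_1$. Adjoin an independent $\widetilde B$ and solve (3.1) with the same control. By (5.1), the resulting trajectory satisfies

$$\|X_1'-X_1-\zeta\|_2\le C\varepsilon,\qquad\zeta=\sqrt\varepsilon\,Y_1\int_t^1Y^{-1}\eta\,d\widetilde B .$$

We have $\mathbb E[\zeta\mid\mathcal F_1]=0$ and $\mathbb E|\zeta|^2\le C\varepsilon$. Semiconcavity gives $\mathbb E\varphi(X_1')\le\mathbb E\varphi(X_1)+C\varepsilon$.

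**Step 2: moving the noise to the initial state.** Now let $X$ be any trajectory of (3.1), and let $Y$ solve (4.1) along it. Set

$$Z_s=\sqrt\varepsilon\int_t^sY^{-1}\eta\,d\widetilde B,\qquad\tau=1\wedge\inf\{s:\operatorname{tr}\langle Z\rangle_s\ge\alpha/2\}.$$

Since $\operatorname{tr}\langle Z\rangle_1\le\varepsilon\sup|Y^{-1}|^2$, estimate (5.2) lets us choose $\alpha\in[\varepsilon,\varepsilon K(\varepsilon)]$, independent of the trajectory, with $\mathbb P(\tau<1)\le C\varepsilon$. If $\sigma_x=0$, then $\alpha=C\varepsilon$ suffices. In either case,

$$\mathbb E|Y_1(Z_1-Z_\tau)|\le\|Y_1\|_4\|Z_1-Z_\tau\|_4\,\mathbb P(\tau<1)^{1/2}\le C\varepsilon. \tag{6.1}$$

Let $g_s(y)$ be the Gaussian density with mean $Z_{s\wedge\tau}$ and covariance $\alpha I-\langle Z\rangle_{s\wedge\tau}$. This covariance lies between $\alpha I/2$ and $\alpha I$. By Itô's formula and the heat equation, for each fixed $y$ the process $g_s(y)$ is a positive bounded martingale driven by $\widetilde B$ alone.

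By Girsanov's theorem, $B$ is still a Brownian motion under the probability with density $g_1(y)/g_t(y)$. Hence $u$ is a control for (1.1) under that probability. If $X^y$ is its trajectory from $x+y$, we obtain

$$g_t(y)V(t,x+y)\le\mathbb E[g_1(y)\varphi(X_1^y)].$$

By (5.1), the right-hand side is at most

$$\mathbb E\big[g_1(y)\varphi(X_1+Y_1(y-Z_1))\big]+C\|g_1(y)\|_2(|y|^2+\varepsilon). \tag{6.2}$$

**Step 3: integration in $y$.** Every moment of $Z_\tau/\sqrt\alpha$ is bounded, so

$$\|g_1(y)\|_2\le C\alpha^{-n/2}(1+|y|/\sqrt\alpha)^{-n-3}.$$

The last term of (6.2) thus has integral at most $C\alpha$. By semiconcavity,

$$\int g_1(y)\varphi(X_1+Y_1(y-Z_1))\,dy\le\varphi(X_1)+C|Y_1(Z_1-Z_\tau)|+C\alpha|Y_1|^2 .$$

With (6.1), this gives $\mathbb EV(t,x+\sqrt\alpha\xi)\le\mathbb E\varphi(X_1)+C\alpha$, and (3.2) follows. Finally,

$$V(t,x)-\mathbb EV(t,x+\sqrt\alpha\xi)=-\tfrac12\mathbb E\Delta_{\sqrt\alpha\xi}V(t,x)\le C(\alpha/\varepsilon)^2\mathcal E_\varepsilon(t,x).$$

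This proves the theorem.

For the corollary, write $a=\sigma\sigma^T$ and $\widetilde a=\widetilde\sigma\widetilde\sigma^T$. Then

$$\widetilde a+\tfrac23\varepsilon I=a+\varepsilon\eta^2,\qquad\eta=\big(\tfrac23I+(\widetilde a-a)/\varepsilon\big)^{1/2}.$$

Since $I/3\le\eta^2\le I$, this $\eta$ is admissible. A continuous local martingale with bracket $\int\Sigma\Sigma^Tds$ is an integral of $\Sigma$ against a Brownian motion on an extended space [10, Ch. II, §7]. The two factorizations therefore have the same value function. Apply Theorem 3.3 to compare it with $V$ and with $\widetilde V$. $\square$

### 6.4 Proof of Theorem 3.5

Choose smooth $\chi_1,\chi_2,\chi_3\ge0$, supported respectively in $(0,\frac14)$, $(\frac14,\frac12)$ and $(\frac34,1)$, with $\int\chi_1=\int\chi_2^2=\int\chi_3=1$. Let $r$ be the standard normal distribution function. Take $U=[-1,1]\times[0,1]$, $\varphi=0$ and

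$$dX^1=\chi_1u_1\,ds+\chi_2X^1\,dB,\qquad dX^2=\chi_2\,dB,$$

$$\ell=\chi_3(s)\Big(\frac{k_0x_1^2}{1+x_1^2}-u_2\big(x_1-r(x_2)\big)\Big).$$

Put $\xi=\int\chi_2\,dB$ and $G=e^{\xi-1/2}$.

**Step 1: the unperturbed problem.** Let $x\in[-1,1]^2$. For any control, $a=X^1_{1/4}$ satisfies $|a|\le2$ and is independent of $\xi$. For $s\ge1/2$ we have $X_s=(aG,x_2+\xi)$. Since $(z-r)^+\le z^2/(4r)$ for $r>0$,

$$J(0,x,u)\ge\mathbb Ea^2\cdot\Big(k_0\,\mathbb E\frac{G^2}{1+4G^2}-\mathbb E\frac{G^2}{4r(x_2+\xi)}\Big).$$

The last expectation is bounded uniformly for $|x_2|\le1$. Indeed, $r'(z)/r(z)\le C(1+|z|)$, so in the variable $z=x_2+\xi$ its integrand is at most $C(1+|z|)e^{z}$ for $z\le0$. For $z\ge0$ we have $r\ge1/2$.

Fix $k_0$ so large that $J\ge0$. The control $(-x_1,0)$ has zero cost, hence $V(0,x)=0$.

**Step 2: the perturbed problem.** Suppose also that $x_2\le-1/2$. Define $b$ by $r(-b)=\sqrt\varepsilon$, so that $b/\sqrt{\log(1/\varepsilon)}\to1$. Use $u_1=-x_1$, and on $[\frac34,1]$ use $u_2=1_O$, where

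$$O=\{x_2+\xi\le-b,\ \ \widetilde B^1_{3/4}-\widetilde B^1_{1/2}\ge2\}.$$

Then $X^1_{1/4}=\sqrt\varepsilon\widetilde B^1_{1/4}$, and by symmetry $\mathbb E[X^1_{1/2}\mid B]=0$. Also $X^2_s=x_2+\xi+\sqrt\varepsilon\widetilde B_s^2$ for $s\geq1/2$, and $0<r'<1/2$. For $s\ge3/4$ it follows that

$$\mathbb E|X^1_s|^2\le C\varepsilon,\qquad\mathbb E[1_OX_s^1]\ge2\sqrt\varepsilon\,\mathbb P(O),\qquad\mathbb E[1_Or(X_s^2)]\le\tfrac32\sqrt\varepsilon\,\mathbb P(O).$$

Thus $V^\varepsilon(0,x)\le C\varepsilon-\frac12\sqrt\varepsilon\,\mathbb P(O)$. Finally, $r'(z+\frac12)=r'(z)e^{-z/2-1/8}$ gives

$$\mathbb P(O)\ge r(-4)\,r(-b+\tfrac12)\ge r(-4)\,e^{b/2-1/8}\sqrt\varepsilon .$$

The assertion follows for small $\varepsilon$. $\square$

## 7 Proofs of the estimates for smooth data

Throughout this section, (A3) holds. Fix $0<\vartheta<1/(n+20)$ and set

$$R=h^{-\vartheta},\qquad\delta^2=hR^6 .$$

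Constants may depend on $\vartheta$. It suffices to prove the estimates with $h^{-\theta}$ replaced by a power of $R$ whose exponent depends only on $n$. All the value functions are bounded and $\mathcal E_h\ge h$, so we may take $h$ small. In particular, $R\ge6$ and $K(h)\le R$.

### 7.1 A lower bound for finite differences

**Lemma 7.1.** *Let $A$ be a tangent to $V(t,\cdot)$ at any point $x\in\mathbb R^n$. For all $y\in h\mathbb Z^n$,*

$$V_h(t,y)\ge A(y)-CR^{24}\mathcal E_h(t,x)\,\gamma((y-x)/\sqrt h).$$

*Proof.* **Step 1: a strict subsolution.** Let $\beta=hR^{11}$ and consider $V^\beta$ with $\eta=I$. Its Bellman equation is uniformly parabolic, with smooth bounded data and a compact control set. Hence $V^\beta$ is a bounded $C^{1,2}$ solution of that equation [8, §IV.4]. By (F1), it is $c$-Lipschitz and $c$-semiconcave with $c$ independent of $\beta$. Put

$$\mu=1+cn-\operatorname{tr}D^2V^\beta,\qquad w=V^\beta-\tfrac12(1+cn)\beta(1-t).$$

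Then, for all $u$,

$$\mu\ge1,\qquad|D^2w|\le C\mu,\qquad\partial_tw+L_uw+\ell\ge\beta\mu/2. \tag{7.1}$$

Fix a node $x_0$ and an integer $p\ge1/\vartheta$. For invertible matrices $Y$ define

$$\Psi(t,x,Y)=\int w(t,x+\sqrt h\,Yz)\rho(z)\,dz,$$

$$\Pi(x,Y)=(|Y|^2+|Y^{-1}|^2)^p+\sqrt{1+|x-x_0|^2},\qquad\Theta=\Psi-he^{\lambda(1-t)}\Pi .$$

We use one property of $\Pi$. For bounded $z,G$ and small $r$, the derivatives of $r\mapsto\Pi(x+rz,(I+rG)Y)$ of order at most four are bounded by $C\Pi(x,Y)$.

At $t=1$, semiconcavity gives $\Theta-V_h\le C_0h$ with $C_0\geq0$. We claim that, for a suitable constant $\lambda$, this holds for all $t$, all nodes $x$ and all $Y$.

Suppose not. The penalty $\Pi$ ensures that $\Theta-V_h$ attains a positive maximum at some $(t,x,Y)$ with $t<1$. There $h\Pi\le C$, and so $|Y|,|Y^{-1}|\le R$. Fix $u$ attaining the minimum in (3.4) at $(t,x)$.

**Step 2: the test function.** Multiplying $\sigma$ on the right by a constant orthogonal matrix does not change $L_u$. We may therefore assume that the columns $\sigma^j$ are orthogonal at $(x,u)$. With all coefficients evaluated at this point, define

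$$\Gamma(z)=\sum_{j:\,|\sigma^j|\ge\sqrt h}\frac{\sigma^j\cdot z}{|\sigma^j|^2}\,\sigma_x^j,\qquad\phi(x')=\Theta\big(t,x',(I+\Gamma(x'-x))Y\big).$$

Then $|\Gamma(z)|\le C|z|/\sqrt h$, so $\phi$ is defined on a ball containing the stencil. Moreover, $\Gamma(\sigma^j)=\sigma^j_x$ if $|\sigma^j|\ge\sqrt h$, and $\Gamma(\sigma^j)=0$ otherwise. Maximality and monotonicity imply

$$\partial_t\Theta+L_u^h\phi(x)+\ell(x,u)\le0. \tag{7.2}$$

Since $D_Y\Theta=0$ at the maximum, we have $L_u\phi(x)=\mathcal L\Theta$, where

$$\mathcal L\Theta=D_{(x,Y)}\Theta\,[(f,f_xY)]+\tfrac12\sum_jD^2_{(x,Y)}\Theta\,[(\sigma^j,\Gamma(\sigma^j)Y)]^2 .$$

The property of $\Pi$ gives $|\mathcal L\Pi|\le C\Pi$. With $y=\sqrt hYz$,

$$\mathcal L\Psi=\int\Big(\nabla w(x+y)\cdot(f+f_xy)+\tfrac12\sum_jD^2w(x+y)[\sigma^j+\Gamma(\sigma^j)y]^2\Big)\rho(z)\,dz .$$

If $|\sigma^j|\ge\sqrt h$, the vector in brackets differs from $\sigma^j(x+y,u)$ by $O(hR^2)$. Otherwise both vectors are $O(\sqrt hR)$. The expression in parentheses therefore differs from $L_uw(x+y)$ by at most $ChR^2\mu(x+y)$. Since $\rho$ is even, the mean of $\ell(x+y,u)$ is $\ell(x,u)+O(hR^2)$. By (7.1),

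$$\partial_t\Psi+\mathcal L\Psi+\ell(x,u)\ge(\beta/2-ChR^2)\bar\mu,\qquad\bar\mu:=\int\mu(t,x+\sqrt hYz)\rho(z)\,dz\ge1. \tag{7.3}$$

**Step 3: the consistency error.** For $e\in\mathcal S$, set $g_e(r)=\phi(x+\sqrt h\,re)$ and $G=\sqrt h\,\Gamma(e)$, so that $|G|\le C$. By (3.3) and Taylor's formula,

$$|(L_u^h-L_u)\phi(x)|\le C\sum_e\sup_{|r|\le\sqrt h}\big(|g_e''(r)|+|g_e^{(4)}(r)|\big).$$

The penalty contributes at most $Che^{\lambda(1-t)}\Pi$. Let $g$ be the part of $g_e$ coming from $\Psi$. Differentiate it twice, and then substitute $Yz'=re+(I+rG)Yz$. This gives

$$g''(r)=h\int D^2w(t,x+\sqrt hYz'):\mathcal K(r,z')\,dz',\qquad\mathcal K=\frac{(e+GYz)^{\otimes2}\rho(z)}{\det(I+rG)},$$

where $z=Y^{-1}(I+rG)^{-1}(Yz'-re)$.

On the support of $\mathcal K$ we have $|z-z'|\le C\sqrt hR^2\le R^{-2}$. For $i\le2$ we also have $|\partial_r^i(Yz)|\le CR$ and $|\partial_r^iz|\le CR^2$. By (2.3), for every $k$,

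$$|\mathcal K|+|\partial_r^2\mathcal K|\le CR^{10}\big(\rho(z')+R^{-k}1_{|z'|\le2}\big).$$

One integration by parts against a cutoff function, with the Lipschitz bound on $V^\beta$, gives

$$\int_{|z'|\le2}\mu(t,x+\sqrt hYz')\,dz'\le CR/\sqrt h .$$

Taking $k$ large, we obtain $|g''|+|g^{(4)}|\le ChR^{10}\bar\mu$. Together with (7.2) and (7.3), this yields

$$0\ge(\beta/2-ChR^{10})\bar\mu+(\lambda-C)he^{\lambda(1-t)}\Pi .$$

The constants do not depend on $\lambda$. This is a contradiction for $\lambda>C$ and small $h$, and the claim is proved.

**Step 4: conclusion.** Apply the claim at $(x_0,I)$, and then apply (3.2) to $V^\beta$. For every node $x_0$,

$$V_h(t,x_0)\ge\mathbb EV(t,x_0+\zeta)-ChR^{12},\qquad\zeta=\sqrt h\,z+\sqrt\alpha\,\xi .$$

Here $z$ has density $\rho$, the vector $\xi$ is an independent standard Gaussian, and $\alpha\le hR^{12}$. Since $\mathbb E\zeta=0$ and $\mathbb E\gamma(\zeta/\sqrt h)\le CR^{24}$, Lemma 2.1(c) completes the proof. $\square$

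### 7.2 Proof of Theorem 3.6

Fix $x$. By (F3), choose a step control with finitely many values and $J(0,x,u)\le V(0,x)+h$. Let $X_s,m_s,\Lambda_s$ be as in Lemma 5.2, with $k\ge\max(n+6,1/\vartheta)$. Choose measurably a tangent $A_s$ to $V(s,\cdot)$ at $X_s$. Set

$$\langle v,w\rangle_h=h^n\sum_{h\mathbb Z^n}vw,\qquad F_s=V_h(s,\cdot)-A_s,\qquad\mathsf F(s)=\mathbb E\langle|F_s|,m_s\rangle_h .$$

We derive a Gronwall inequality for $\mathsf F$. No regularity of $V_h$ in the space variable is needed.

**Step 1: the adjoint consistency error.** Put $r_s=(L_{u_s}^*-L_{u_s}^{h*})m_s$. Since the weights are smooth, Taylor's formula gives

$$|r_s(y)|\le C\sup_{|y'-y|\le Ch}\Big(h\sum_{i\le2}|D^im_s(y')|+h^2\sum_{i\le4}|D^im_s(y')|\Big).$$

In particular $|r_s|\le C\Lambda_s\delta^{-n}$. Both $r_s$ and $m_s$ vanish outside a ball of radius $C\Lambda_s\delta$ about $X_s$, and $|F_s|\le C\Lambda_s$ on that ball.

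On the event $\{\Lambda_s\le R\}$, set $\widetilde m=m_s+\delta^{-n}R^{-k}$. By (5.3), $|D^im_s|\le R^{2i+1}\delta^{-i}\widetilde m$. The case $i=1$ shows that $\widetilde m$ changes by a bounded factor over distances $Ch$. As $\delta^2=hR^6$, we get $|r_s|\le C\widetilde m$ on this event. Since $\Lambda_s$ has bounded moments of every order, the complementary event contributes $O(h)$ to the expectation. Therefore

$$\mathbb E|\langle F_s,r_s\rangle_h|\le C\mathsf F(s)+Ch. \tag{7.4}$$

**Step 2: sums and integrals.** For $g\in C_c^\infty$ and $j>n$, Poisson's summation formula gives

$$\Big|\langle g,1\rangle_h-\int g\Big|\le Ch^j\int|D^jg| .$$

Take $j=k-2$ and use (5.3). For each of the functions

$$m_s,\quad\varphi m_s,\quad\ell m_s,\quad A_sm_s,\quad(L_{u_s}A_s)m_s,\quad A_sL_{u_s}^*m_s,$$

the sum and the integral then differ by at most $C\Lambda_s^{n+2}\delta^{-2}(h/\delta)^{k-2}\le C\Lambda_s^{n+2}h$. Since $L_u^h=L_u$ on affine functions, it follows that

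$$\mathbb E|\langle A_s,r_s\rangle_h|\le Ch. \tag{7.5}$$

By (5.1) and the symmetry of $\rho$, we also have

$$\mathbb E\langle\phi,m_s\rangle_h=\mathbb E\phi(X_s)+O(\delta^2)\qquad\text{for }\phi\in\{\varphi,\ \ell(\cdot,u_s),\ A_s\}. \tag{7.6}$$

**Step 3: the signed error.** By (3.4) and (5.4), for almost every $s$,

$$\frac d{ds}\mathbb E\langle V_h(s),m_s\rangle_h\ge-\mathbb E\langle\ell(\cdot,u_s),m_s\rangle_h+\mathbb E\langle V_h(s),r_s\rangle_h .$$

The bounds (5.3) justify the interchange of sums, integrals and expectations. By (F2) and the choice of $u$,

$$\mathbb E\Big[\int_s^1\ell(X_{s'},u_{s'})\,ds'+\varphi(X_1)\Big]\le\mathbb EV(s,X_s)+h .$$

Integrating the differential inequality over $[s,1]$ and using (7.4)–(7.6), we obtain

$$\mathbb E\langle F_s,m_s\rangle_h\le C\delta^2+C\int_s^1\mathsf F(s')\,ds'. \tag{7.7}$$

**Step 4: the negative part.** On $\{\Lambda_s\le R\}$ we have $\langle1,m_s\rangle_h\le C$, and $|y-X_s|^2\le hR^8$ on the support of $m_s$. Apply Lemma 7.1 with base point $X_s$, and then Theorem 4.1:

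$$\mathbb E\langle F_s^-,m_s\rangle_h\le CR^{40}\,\mathbb E\,\mathcal E_h(s,X_s)+Ch\le CR^{41}\mathcal E_h(0,x).$$

Since $|F_s|=F_s+2F_s^-$, inequality (7.7) and Gronwall's lemma give $\mathsf F(0)\le CR^{41}\mathcal E_h(0,x)$.

For $|y-x|\le\sqrt h$ we have $m_0(y)\ge\delta^{-n}/C$ and $|V(0,y)-A_0(y)|\le C\mathcal E_h(0,x)$. This proves (3.5) with the factor $R^{41+3n}$. To obtain the last assertion, integrate (3.5) over the unit neighborhood of $Q$ and use Lemma 2.1(a). $\square$

### 7.3 Proof of Theorem 3.7

Let $P_r^a$ be the transition semigroup for the constant control $a$, and write $\ell_a=\ell(\cdot,a)$. Discrete dynamic programming gives $\widehat V_h=w_N$, where

$$w_0=\varphi,\qquad w_{j+1}=\inf_{a\in U}\Big(P_h^aw_j+\int_0^hP_r^a\ell_a\,dr\Big).$$

This recursion is nonexpansive in the uniform norm, so $\sup|w_{j+1}-w_j|\le\sup|w_1-w_0|\le Ch$. Define $w(t,\cdot)=w_{\lceil(1-t)/h\rceil}$ on $[0,1]$, and $w(t,\cdot)=\varphi$ for $t>1$. With $\mathcal P_r^aF(t,\cdot)=P_r^aF(t+r,\cdot)$, we have

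$$0\le\mathfrak s_a:=\mathcal P_h^aw-w+\int_0^h\mathcal P_r^a\ell_a\,dr\le C\qquad(0\le t<1). \tag{7.8}$$

**Step 1: from one step to the generator.** Brackets now denote integration in $(t,y)$. Let $\mathcal M_a=-\partial_t+L_a^*$. For a smooth $\nu$ with compact support in $[0,1]\times\mathbb R^n$, set

$$\omega_\nu(r)=\langle\mathcal P_r^aw,\mathcal M_a\nu\rangle+\langle\mathcal P_r^a\ell_a,\nu\rangle .$$

Kolmogorov's backward equation gives $\frac d{dr}\langle\mathcal P^a_rF,\nu\rangle=\langle\mathcal P_r^aF,\mathcal M_a\nu\rangle$. This holds for smooth $F$, and extends to $F=w$ by mollification. Hence

$$\omega_\nu'=\omega_{\mathcal M_a\nu},\qquad\int_0^h\omega_\nu\,dr=\langle\mathfrak s_a,\nu\rangle .$$

Write $z/(e^z-1)=\sum\mathsf b_jz^j$ and fix an integer $l\ge2/\vartheta$. Expand each $\int_0^h\omega_\nu^{(j)}dr$ at $r=0$, and use $\frac z{e^z-1}\cdot\frac{e^z-1}z=1$. We obtain the Euler–Maclaurin identity

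$$\omega_\nu(0)=\frac1h\langle\mathfrak s_a,\nu'\rangle+O\Big(h^l\sup_{[0,h]}|\omega_\nu^{(l)}|\Big),\qquad\nu'=\nu+\sum_{j=1}^{l-1}\mathsf b_j(h\mathcal M_a)^j\nu. \tag{7.9}$$

**Step 2: approximate positivity of $\nu'$.** Fix $x$ and any step control $u$ with finitely many values. Apply Lemma 5.2 with $k=2l+2$. Let $\chi$ be the one-dimensional version of $\rho$, rescaled to a probability density on $[0,\delta^2]$. For $0\le s\le s_1:=1-\delta^2$, take

$$\nu_s(t,y)=\chi(t-s)m_s(y),\qquad a=u_s .$$

The support of $\nu_s$ has volume at most $C\Lambda_s^n\delta^{n+2}$. By (5.3),

$$\int|\mathcal M_a^j\nu_s|\le C\Lambda_s^{n+1}\delta^{-2j}\qquad(j\le l+1). \tag{7.10}$$

The remainder in (7.9) thus has expected absolute value at most $Ch^{-1}R^{-6l}\le Ch$.

On $\{\Lambda_s\le R\}$, inequalities (2.3) and (5.3) give, for $1\le j<l$,

$$|(h\mathcal M_a)^j\nu_s|\le CR^{4j+1}(h/\delta^2)^j\big(\nu_s+\delta^{-n-2}R^{1-k}\big)\le\frac CR\big(\nu_s+\delta^{-n-2}R^{1-k}\big).$$

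For small $h$ it follows that $\nu_s'\ge-C\delta^{-n-2}R^{-k}$. By (7.8), $\langle\mathfrak s_a,\nu_s'\rangle\ge-C\Lambda_s^nR^{-k}$ on this event. On its complement, use (7.10) and the moments of $\Lambda_s$. We conclude from (7.9) that

$$\mathbb E\big[\langle w,\mathcal M_{u_s}\nu_s\rangle+\langle\ell_{u_s},\nu_s\rangle\big]\ge-Ch .$$

**Step 3: conclusion.** Integrate in $s$ and use (5.4):

$$\langle w,\nu_0\rangle\le\mathbb E\langle w,\nu_{s_1}\rangle+\int_0^{s_1}\mathbb E\langle\ell_{u_s},\nu_s\rangle\,ds+Ch .$$

We have $w=\widehat V_h+O(\delta^2)$ on the support of $\nu_0$, and $w=\varphi+O(\delta^2)$ on the support of $\nu_{s_1}$. By Itô's formula, extending a trajectory from $s_1$ to $1$ changes its expected cost by $O(\delta^2)$. Hence, using (F1),

$$\int\widehat V_h(x+\delta z)\rho(z)\,dz\le\int J(0,x+\delta z,u)\rho(z)\,dz+C\delta^2\le J(0,x,u)+C\delta^2 .$$

By (F3), we may replace the last $J(0,x,u)$ by $V(0,x)$. Since $\widehat V_h$ is $c$-semiconcave and $\widehat V_h\ge V(0,\cdot)$,

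$$\widehat V_h(x)+V(0,x+2\delta z)\le2\widehat V_h(x+\delta z)+c\delta^2\qquad(|z|\le1).$$

Integrating against $\rho$ gives

$$\widehat V_h(x)-V(0,x)\le-\frac12\int\Delta_{2\delta z}V(0,x)\rho(z)\,dz+C\delta^2\le CR^{12}\mathcal E_h(0,x).$$

Lemma 2.1 completes the proof. $\square$
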